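# Weak Gromov–Wasserstein and Gromov's Concentration Topology

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak Gromov–Wasserstein (GW) with the Wasserstein relation compares the distance between two source points with the $W_2$ distance between their conditional target laws. We identify the convergence that this cost induces on targets. For metric measure spaces with finite second moments,
$$
\mathrm{WGW}(\mathcal X,\mathcal Y_n)\to\mathrm{WGW}(\mathcal X,\mathcal Y)\quad\text{for every finite }\mathcal X
$$
if and only if $\mathcal Y_n$ concentrates to $\mathcal Y$ in Gromov's observable distance and its $1$-Lipschitz functions with median zero are uniformly square integrable. The integrability condition is automatic under a diameter bound. For a concentrating sequence, it can always be arranged by deleting vanishing mass.

The limit can be recovered from the sequence. Split $\mathcal Y_n$ into $k$ equally weighted laws that are as far apart as possible in mean squared $W_2$. The conditions above hold exactly when these $k$-point spaces converge to $\mathcal Y$ in ordinary GW, as $n\to\infty$ and then $k\to\infty$.

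As an application, a space with finite second moment is a concentration limit of measures on Euclidean spaces exactly when its weak GW cost to Euclidean targets has infimum zero. Spheres with geodesic distance qualify, as does the square root of every complete separable metric. Tripods and the hyperbolic plane do not.

## 1 Introduction

A metric measure space, or mm-space, is a triple $\mathcal Y=(Y,d,\nu)$, where $(Y,d)$ is complete and separable and $\nu$ is a Borel probability measure with full support. Let $\mathfrak M_2$ be the class of mm-spaces whose *size*
$$
\|\mathcal Y\|:=\Big(\iint d(y,y')^2\,d\nu(y)\,d\nu(y')\Big)^{1/2}
$$
is finite. For $\mathcal X=(X,d,\mu)$ and $\mathcal Y$ in $\mathfrak M_2$, the Gromov–Wasserstein distance [13, 17] is
$$
\mathrm{GW}^2(\mathcal X,\mathcal Y):=\inf_{\pi\in\Pi(\mu,\nu)}\iint\big(d(x,x')-d(y,y')\big)^2\,d\pi(x,y)\,d\pi(x',y'),\tag{1}
$$
where $\Pi(\mu,\nu)$ is the set of couplings.

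This distance is sensitive to high-dimensional noise. Append to each point of $\mathcal X$ an independent vector $G/\sqrt n$, with $G$ standard Gaussian in $\mathbb R^n$. Typical squared distances increase by about $2$, so the noisy spaces stay away from $\mathcal X$ in GW.

**From GW to conditional laws.** Mroueh [14] introduced weak GW to make relational comparisons insensitive to refinements of the target. One writes $\pi(dx,dy)=\mu(dx)\pi_x(dy)$ and replaces the relation between target points by a relation between the laws $\pi_x$ and $\pi_{x'}$. That paper develops the theory for the inner product of conditional means. Its Appendix E also proposes the Wasserstein relation, whose structure is left open. On mm-spaces this choice gives
$$
\mathrm{WGW}^2(\mathcal X,\mathcal Y):=\inf_{\pi\in\Pi(\mu,\nu)}\iint\big(d(x,x')-W_2(\pi_x,\pi_{x'})\big)^2\,d\mu(x)\,d\mu(x').\tag{2}
$$
We ask which features of the target this cost retains and which refinements it ignores.

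**Weak GW and concentration.** Gromov [9, Chapter 3½] compared mm-spaces through their $1$-Lipschitz functions, or *observables*. A sequence *concentrates* to $\mathcal Y$ if, under suitable couplings, its observables approximate those of $\mathcal Y$ in measure and conversely. The corresponding metric is the observable distance $d_{\rm conc}$. Unit spheres of growing dimension concentrate to a point, and the noisy spaces above concentrate to $\mathcal X$.

Our main result, Theorem 5.1, identifies the two theories. For spaces of uniformly bounded diameter it gives
$$
d_{\rm conc}(\mathcal Y_n,\mathcal Y)\to0
\iff
\mathrm{WGW}(\mathcal X,\mathcal Y_n)\to\mathrm{WGW}(\mathcal X,\mathcal Y)\ \text{ for every finite }\mathcal X.\tag{3}
$$
On all of $\mathfrak M_2$, the left side is supplemented by uniform square integrability of the observables with median zero. This parallels the relation between weak convergence and $W_2$ convergence. The right side of (3) involves only sequences of numbers, with no coupling between $\mathcal Y_n$ and $\mathcal Y$ and no class of test functions.

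**Quotients and recovery of the limit.** A decomposition $\nu=k^{-1}\sum_i\nu_i$ defines a $k$-point space with distances $W_2(\nu_i,\nu_j)$. Let $\mathcal Y[k]$ be such a space of maximal size. In $\mathfrak M_2$, the right side of (3) is also equivalent to
$$
\lim_{k\to\infty}\limsup_{n\to\infty}\mathrm{GW}(\mathcal Y_n[k],\mathcal Y)=0 .\tag{4}
$$
The limit can therefore be extracted without knowing it in advance.

The proof uses an energy increment. If an observable fluctuates inside the pieces $\nu_i$, splitting each piece at the median of that observable increases the size of the quotient. Near maximality thus forces every observable to be almost constant on the pieces. A matching argument then shows that every observable of the limit lifts to the sequence.

**Limits of Euclidean data.** GW limits of measures on Euclidean spaces are subsets of Hilbert space. Concentration limits form a much larger class. Theorem 6.1 shows that $\mathcal X\in\mathfrak M_2$ is such a limit if and only if
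$$
\inf_{m\ge1}\ \inf_{\nu\in\mathcal P_2(\mathbb R^m)}\mathrm{WGW}\big(\mathcal X,(\mathbb R^m,\nu)\big)=0 .\tag{5}
$$
Equivalently, its finite subsets embed almost isometrically in Euclidean Wasserstein spaces. In particular, the answer depends on the metric alone.

**Relation to prior work.** For the concentration topology we refer to [9, 10, 16], and for its formulation through couplings to [15]. The closest criterion is Gromov's fibration theorem, proved in detail in [16]. It assumes maps to the proposed limit and requires their fibers to be concentrated and almost parallel.

Funano and Shioya [6] transferred Wasserstein distances along concentrating sequences to prove stability of curvature bounds; see also Gigli and Vincini [8]. The forward implication in (3) is close in spirit to those results. The main new content is the converse, together with (4) and (5). Table 1 records the other ideas on which we draw.

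| Earlier work | Object or principle | Role here |
|---|---|---|
| Vershik [18]; Galaz-García, Kell, Mondino, and Sosa [7] | Transport distances between conditional measures | We allow overlapping pieces and optimize over them. |
| Borgs, Chayes, Lovász, Sós, and Vesztergombi [3] | Finite quotients characterize dense graph convergence | Model for (3). |
| Doležal and Hladký [5] | Extremal weak limits of graphons are cut limits | Model for (4). |
| Andoni, Naor, and Neiman [1]; Zolotov [20] | Finite subsets of Wasserstein spaces | Examples satisfying (5). |

*Table 1: Related constructions.*

Graph quotients are bilinear averages of a kernel, and they can be estimated from a bounded number of sampled vertices. Wasserstein quotients depend on matchings, which may occupy a null set of pairs. The graph arguments therefore do not transfer directly.

**Contributions.**

- We characterize weak GW convergence to a limit in $\mathfrak M_2$ as concentration with uniformly square integrable observables. Deleting vanishing mass removes the integrability condition.
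- We recover the limit from maximal quotients. For diameter at most one and a polynomial lower bound on ball masses in the limit, we prove a Hölder estimate that does not depend on the dimension of the approximating space.
- We determine the concentration closure, within $\mathfrak M_2$, of measures on Euclidean spaces and on any class of metric spaces stable under normalized $\ell_2$ powers.
- We obtain the analogue of (3) for the maximal covariance relation of [14], for targets supported on unit spheres.

**Organization.** Section 2 recalls the observable distance and gives two estimates. Section 3 introduces quotients, and Section 4 relates them to observables. Sections 5 and 6 state the main theorems. Section 7 describes their scope, and Section 8 concludes. Appendices A–D contain the proofs, and Appendix E states the external results used.

## 2 Foundations for concentration and quadratic transport

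All metrics are denoted by $d$, balls $B(y,r)$ are closed, and $\mathrm{Lip}(Y)$ is the set of real $1$-Lipschitz functions. A probability measure on a complete separable space defines an mm-space on its support. Throughout, $\mathcal Y=(Y,d,\nu)$, $\mathcal Y_n=(Y_n,d,\nu_n)$, and $\mathcal Z=(Z,d,\sigma)$.

We abbreviate $W_2$ to $W$. For finite measures of equal mass, $\mathsf C(\alpha,\beta)$ is the optimal transport cost for $d^2$. Minkowski's inequality gives $\big|\|\mathcal Y\|-\|\mathcal Z\|\big|\le\mathrm{GW}(\mathcal Y,\mathcal Z)$. It also gives $\mathrm{GW}\le2W$ for two measures on the same metric space.

### 2.1 Observable distances and tails

**Definition 2.1 (Observable distances).** The distance $d_{\rm conc}(\mathcal Y,\mathcal Z)$ is the infimum of those $\varepsilon>0$ for which some $\gamma\in\Pi(\nu,\sigma)$ has the following property. Every observable $f$ on either space has a *partner* observable $g$ on the other space with $\gamma(|f-g|>\varepsilon)\le\varepsilon$.

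For $\mathcal Y,\mathcal Z\in\mathfrak M_2$, define the descent and lifting errors
$$
\mathrm{des}(\gamma):=\sup_{f\in\mathrm{Lip}(Z)}\inf_{g\in\mathrm{Lip}(Y)}\|f-g\|_{L^2(\gamma)},\qquad
\mathrm{lift}(\gamma):=\sup_{g\in\mathrm{Lip}(Y)}\inf_{f\in\mathrm{Lip}(Z)}\|f-g\|_{L^2(\gamma)},
$$
and set $\mathrm{Obs}_2(\mathcal Y,\mathcal Z):=\inf_\gamma\max\{\mathrm{des}(\gamma),\mathrm{lift}(\gamma)\}$.

The tail function of $\mathcal Y$ is
$$
T_{\mathcal Y}(\eta):=\sup\Big\{\int d(y,A)^2\,d\alpha(y):\ \nu(A)\ge\tfrac12,\ \ 0\le\alpha\le\nu,\ \ \alpha(Y)\le\eta\Big\}.
$$
Each function $d(\cdot,A)$ here is an observable with median zero. Conversely, the positive and negative parts of any such observable are bounded by functions of this form. For a sequence in $\mathfrak M_2$, uniform square integrability of the observables with median zero is therefore the condition
$$
\lim_{\eta\downarrow0}\limsup_{n\to\infty}T_{\mathcal Y_n}(\eta)=0.\tag{UI}
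$$
It does not require $\|\mathcal Y_n\|$ to be bounded.

For $\mathcal Y\in\mathfrak M_2$, fix $o\in Y$ and $r_0$ with $\nu(B(o,r_0))\ge7/8$, and put
$$
u(y):=d(y,o)+r_0+2,\qquad
\omega(\eta):=\sup\{\|u\|_{L^2(\alpha)}:0\le\alpha\le\nu,\ \alpha(Y)\le\eta\}.\tag{6}
$$
Every set of mass at least $1/2$ meets $B(o,r_0)$. Hence $T_{\mathcal Y}(\eta)\le\omega(\eta)^2\to0$ as $\eta\downarrow0$.

**Lemma 2.2 (Transfer of tails).** *Let $\mathcal Y,\mathcal Z\in\mathfrak M_2$ and $\gamma\in\Pi(\nu,\sigma)$. If $\mathrm{des}(\gamma)<\varepsilon\le1$, then $T_{\mathcal Z}(\eta)^{1/2}\le\varepsilon+\omega(\eta)$ for all $\eta>0$.*

*Proof.* See Appendix A.1.

### 2.2 Transport without a diameter bound

Our transport plans will leave a small mass unmatched. Coupling that remainder independently can be too expensive, because typical distances in $\mathcal Y_n$ may diverge. The tail function gives the bound we need.

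**Lemma 2.3 (Remainders and maximal matchings).** *Let $\mathcal Y\in\mathfrak M_2$, let $K\ge1$, and let $\alpha,\beta\le K\nu$ be nonnegative measures of equal mass.*

*(a) If their mass is at most $\eta$, then $\mathsf C(\alpha,\beta)\le4K\,T_{\mathcal Y}(\eta)$.*

*(b) For each $t>0$ there are remainders $0\le\alpha'\le\alpha$ and $0\le\beta'\le\beta$, and a coupling of $\alpha-\alpha'$ with $\beta-\beta'$ concentrated on $\{d\le t\}$, such that either $\alpha'=\beta'=0$ or $\operatorname{dist}(\operatorname{supp}\alpha',\operatorname{supp}\beta')\ge t$.*

*Proof.* See Appendix A.2.

## 3 Weak GW and Wasserstein quotients

**Definition 3.1 (Quotients).** Let $\mathcal Y\in\mathfrak M_2$, and let $a=(a_1,\dots,a_N)$ be a probability vector with positive entries. An *$a$-decomposition* is a family of probability measures with $\sum_ia_i\nu_i=\nu$. Its *quotient* is the mm-space defined by $\sum_ia_i\delta_{\nu_i}$ on $(\mathcal P_2(Y),W)$.

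Let $Q_a(\mathcal Y)$ be the set of all matrices $D=(W(\nu_i,\nu_j))_{i,j}$ obtained in this way, and put
$$
\|D\|_a^2:=\sum_{i,j}a_ia_jD_{ij}^2,\qquad E_a(\mathcal Y):=\sup_{D\in Q_a(\mathcal Y)}\|D\|_a .
$$
For $k$ equal weights we write $Q_k$ and $E_k$. The symbol $\mathcal Y[k]$ denotes any quotient attaining $E_k(\mathcal Y)$.

If $\mathcal X$ is finite, with masses $a$ and distance matrix $P$, then (2) reads
$$
\mathrm{WGW}(\mathcal X,\mathcal Y)=\inf_{D\in Q_a(\mathcal Y)}\|P-D\|_a.\tag{7}
$$

**Proposition 3.2 (Structure of quotients).** *Let $\mathcal Y\in\mathfrak M_2$.*

*(a) The set $Q_a(\mathcal Y)$ is compact and connected, and it contains $0$. In particular, $\mathcal Y[k]$ exists.*

*(b) One has $E_a(\mathcal Y)\le\|\mathcal Y\|$ and $\big(1-\frac1{k\min_ia_i}\big)E_a(\mathcal Y)\le E_k(\mathcal Y)$ for every $k$.*

*(c) For every choice of maximizers, $\mathrm{GW}(\mathcal Y[k],\mathcal Y)\to0$ as $k\to\infty$.*

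*Proof.* See Appendix A.3.

It is convenient to let the conditional law attached to a source point be random.

**Definition 3.3 (Representations).** For $\mathcal Y,\mathcal Z\in\mathfrak M_2$, a *representation* of $\mathcal Y$ in $\mathcal Z$ is a random pair $(\xi,\rho)\in Y\times\mathcal P_2(Z)$ with $\xi\sim\nu$ and $\mathbb E\rho=\sigma$. Its *distortion* and its *coupling* are
$$
\delta:=\big\|d(\xi,\xi')-W(\rho,\rho')\big\|_{L^2},\qquad \gamma(A\times B):=\mathbb E[\mathbf 1_A(\xi)\rho(B)],
$$
where $(\xi',\rho')$ is an independent copy.

A coupling $\pi$ gives the representation $(\xi,\pi_\xi)$, whose squared distortion is its cost in (2). An optimal GW coupling between $\mathcal Y$ and $\mathcal Z[k]$ gives a representation of distortion $\mathrm{GW}(\mathcal Y,\mathcal Z[k])$.

A *tagged partition* is a finite Borel partition $(B_i)$ of $Y$ into sets of positive mass, together with points $y_i\in Y$. Its *mesh* is
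$$
q:=\Big(\sum_i\int_{B_i}d(y,y_i)^2\,d\nu(y)\Big)^{1/2}.
$$
Voronoi partitions of initial segments of a dense sequence have arbitrarily small mesh, after null cells are absorbed into others.

**Lemma 3.4 (Averaging a representation).** *Take a representation of distortion $\delta$, Borel sets $B_1,\dots,B_N\subset Y$ of mass at least $b>0$, and points $y_i\in Y$. Put*
$$
\sigma_i:=\mathbb E[\rho\mid\xi\in B_i],\qquad q_i^2:=\mathbb E[d(\xi,y_i)^2\mid\xi\in B_i].
$$
*Then $\sigma_i\le\sigma/b$ and*
$$
|W(\sigma_i,\sigma_j)-d(y_i,y_j)|\le3q_i+3q_j+3\delta/b.\tag{8}
$$
*If $(B_i,y_i)$ is a tagged partition of mesh $q$, then the function $D$ equal to $W(\sigma_i,\sigma_j)$ on $B_i\times B_j$ satisfies*
$$
\mathrm{WGW}(\mathcal Y,\mathcal Z)\le\|D-d\|_{L^2(\nu\otimes\nu)}\le8q+3\delta/b.\tag{9}
$$

*Proof.* See Appendix A.4.

## 4 Quotients and observables

We first show that concentration controls every finite quotient.

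**Proposition 4.1 (Stability of quotients).** *Let $\mathcal Y_n,\mathcal Y\in\mathfrak M_2$ satisfy $d_{\rm conc}(\mathcal Y_n,\mathcal Y)\to0$ and (UI). Then $Q_a(\mathcal Y_n)\to Q_a(\mathcal Y)$ in Hausdorff distance for every $a$.*

*Proof.* See Appendix B.1.

For the converse we use the radius needed to capture mass $\theta\in(0,1)$, as in [4]:
$$
r_\theta(y):=\min\{r\ge0:\nu(B(y,r))\ge\theta\}.
$$
This function is $1$-Lipschitz. It decreases to zero as $\theta\downarrow0$ because $\nu$ has full support. Thus $\|r_\theta\|_{L^2(\nu)}\to0$ for $\mathcal Y\in\mathfrak M_2$.

The next estimate is the central step. A single upper bound on the size of quotients controls all observables of $\mathcal Z$ at once.

**Proposition 4.2 (Descent from an energy bound).** *Let $\mathcal Y,\mathcal Z\in\mathfrak M_2$, and take a representation of $\mathcal Y$ in $\mathcal Z$ with distortion $\delta$ and coupling $\gamma$. Take a tagged partition of mesh $q$ with masses $a_i\ge b>0$, and set $e:=8q+3\delta/b$. Let $a'$ be the vector in which each $a_i$ is replaced by two entries $a_i/2$. If $E_{a'}(\mathcal Z)\le\|\mathcal Y\|+\kappa$ with $\kappa\ge0$, then for every $\theta\in(0,1)$,*
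$$
\mathrm{des}(\gamma)\le2\|r_\theta\|_{L^2(\nu)}+\frac2{\sqrt\theta}\Big(e+\sqrt{2(\kappa+e)(\|\mathcal Y\|+\kappa)}\Big).\tag{10}
$$

*Proof.* See Appendix B.2.

Descent alone would allow $\mathcal Z$ to have too few observables. The lower bounds on transport distances in (8) exclude this.

**Proposition 4.3 (Lifting from descent).** *Let $\mathcal Y,\mathcal Z\in\mathfrak M_2$, and take a representation with distortion $\delta$ whose coupling satisfies $\mathrm{des}(\gamma)<\varepsilon$. Let $y_1,\dots,y_N\in Y$ and $q:=\|\min_id(\cdot,y_i)\|_{L^2(\nu)}$. Suppose that $r,b,\eta>0$ satisfy*
$$
\min_i\nu(B(y_i,r))\ge b,\qquad3\delta\le br,\qquad4T_{\mathcal Z}(\eta)\le br^2.
$$
*Then*
$$
\mathrm{lift}(\gamma)\le2q+10r+\Big(N+\frac2{\sqrt{b\eta}}\Big)\varepsilon.\tag{11}
$$

*Proof.* See Appendix B.3.

## 5 Equivalent formulations of concentration

**Theorem 5.1 (Weak GW convergence and concentration).** *For $\mathcal Y_n,\mathcal Y\in\mathfrak M_2$, the following are equivalent.*

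*(i) $d_{\rm conc}(\mathcal Y_n,\mathcal Y)\to0$ and (UI) holds.*

*(ii) $\mathrm{WGW}(\mathcal X,\mathcal Y_n)\to\mathrm{WGW}(\mathcal X,\mathcal Y)$ for every finite mm-space $\mathcal X$.*

*(iii) $\lim_{k}\limsup_{n}\mathrm{GW}(\mathcal Y_n[k],\mathcal Y)=0$.*

*(iv) $\mathrm{WGW}(\mathcal Y,\mathcal Y_n)\to0$, and $\limsup_nE_k(\mathcal Y_n)\le\|\mathcal Y\|$ for every $k$.*

*(v) $\mathrm{Obs}_2(\mathcal Y,\mathcal Y_n)\to0$.*

*In (ii) it suffices to use sources with equal masses. If (iii) holds for one choice of maximizers, it holds for all choices. For uniformly bounded diameters, (UI) is automatic.*

*Proof.* See Appendix C.1.

Let $(\mathcal X_j)$ enumerate the finite spaces with equal masses and rational distances, and call $(\mathrm{WGW}(\mathcal X_j,\mathcal Y))_j$ the *profile* of $\mathcal Y$. The expression (7) is $1$-Lipschitz in $P$, so these sources suffice in (ii). Applied to constant sequences, the theorem shows that the profile determines $\mathcal Y\in\mathfrak M_2$ up to isomorphism. On spaces of diameter at most one, the profile is a topological embedding of the concentration topology into a countable product of compact intervals.

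Under a volume bound on the limit, the passage from (iii) to (v) has a polynomial rate.

**Theorem 5.2 (Hölder estimate).** *Let $m\ge1$ and $0<c\le1$. Suppose that $\mathcal Y$ has diameter at most one and that $\nu(B(y,r))\ge cr^m$ for all $y\in Y$ and $0<r\le1$. There is $C=C(c,m)$ such that, for every mm-space $\mathcal Z$ of diameter at most one and every $k\ge1$,*
$$
\mathrm{Obs}_2(\mathcal Y,\mathcal Z)\le C\Big(\mathrm{GW}(\mathcal Y,\mathcal Z[k])+\frac1k\Big)^{\frac1{(m+1)(m+2)^2}} .
$$

*Proof.* See Appendix C.2.

Condition (UI) can fail because of distant outliers. A single deletion removes the outliers of all observables simultaneously.

**Theorem 5.3 (Removing the tail condition).** *Let $\mathcal Y\in\mathfrak M_2$, and let $\mathcal Y_n$ be arbitrary mm-spaces. Then $d_{\rm conc}(\mathcal Y_n,\mathcal Y)\to0$ if and only if there are Borel sets $S_n\subset Y_n$ with $\nu_n(S_n)\to0$ such that the spaces defined by $\nu_n(\,\cdot\mid Y_n\setminus S_n)$ eventually belong to $\mathfrak M_2$ and satisfy the conditions of Theorem 5.1 with limit $\mathcal Y$.*

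*Proof.* See Appendix C.3.

Mroueh [14] also proposes the maximal covariance relation
$$
D_{\rm MCov}(\rho,\rho'):=\sup_{\lambda\in\Pi(\rho,\rho')}\int\langle y,y'\rangle\,d\lambda(y,y').
$$
Define $\mathrm{WGW}_{\rm MCov}$ by using $\langle x,x'\rangle-D_{\rm MCov}(\pi_x,\pi_{x'})$ inside the square in (2).

**Corollary 5.4 (Maximal covariance).** *Let $\nu_n$ and $\nu$ be probability measures on the unit spheres of separable real Hilbert spaces, with the norm distance. Then $\mathcal Y_n$ concentrates to $\mathcal Y$ if and only if*
$$
\mathrm{WGW}_{\rm MCov}(\mu,\nu_n)\to\mathrm{WGW}_{\rm MCov}(\mu,\nu)
$$
*for every finitely supported probability measure $\mu$ on a Euclidean space of any dimension.*

*Proof.* See Appendix C.4.

## 6 The concentration closure of Euclidean measures

A class $\mathscr C$ of complete separable metric spaces is *stable under powers* if, for every $Z\in\mathscr C$ and $N\ge1$, it contains an isometric copy of $Z^N$ with the metric
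$$
d_N(z,z'):=\Big(\frac1N\sum_{s=1}^Nd(z_s,z_s')^2\Big)^{1/2}.
$$
Euclidean spaces form such a class. Let $\mathfrak M(\mathscr C)$ consist of the mm-spaces defined by probability measures on members of $\mathscr C$.

**Theorem 6.1 (Closure and zero weak cost).** *Let $\mathscr C$ be stable under powers, and let $\mathcal X\in\mathfrak M_2$. The following are equivalent.*

*(a) $\mathcal X$ is a $d_{\rm conc}$-limit of spaces in $\mathfrak M(\mathscr C)$.*

*(b) $\inf\{\mathrm{WGW}(\mathcal X,\mathcal Z):\mathcal Z\in\mathfrak M(\mathscr C)\cap\mathfrak M_2\}=0$.*

*(c) For all $x_1,\dots,x_p\in X$ and $\varepsilon>0$, there are $Z\in\mathscr C$ and $\rho_1,\dots,\rho_p\in\mathcal P_2(Z)$ with $|W(\rho_i,\rho_j)-d(x_i,x_j)|\le\varepsilon$ for all $i,j$.*

*The measures in (a) can be chosen finitely supported.*

*Proof.* See Appendix D.1.

Known embedding theorems now give examples.

**Corollary 6.2 (Limits of Euclidean point clouds).** *Each of the following spaces, with any probability measure of finite second moment, is a concentration limit of finitely supported measures on Euclidean spaces with the Euclidean distance:*

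1. *$(X,\sqrt d)$, for any complete separable metric space $(X,d)$;*
2. *a compact flat manifold, or a quotient of a compact connected Lie group with bi-invariant metric by an isometric action of a compact Lie group. This includes round spheres with geodesic distance.*

*On the other hand, every concentration limit in $\mathfrak M_2$ of Euclidean measures satisfies*
$$
\sum_{1\le i<j\le3}d(x_i,x_j)^2\le3\sum_{i=1}^3d(x_0,x_i)^2\qquad\text{for all }x_0,\dots,x_3.\tag{12}
$$
*It therefore contains no tripod and no nonempty open subset of the hyperbolic plane.*

*Proof.* See Appendix D.2.

## 7 Scope of the characterization

Theorem 5.1 uses finite sources and a limit that is an mm-space. Neither restriction can simply be dropped.

To state the second point, recall that the *pyramid* of $\mathcal Y$ is the class of its images under $1$-Lipschitz measure-preserving maps. Painlevé–Kuratowski convergence of pyramids, with respect to the box distance, defines Gromov's compactification of the concentration topology [9, 16].

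**Proposition 7.1 (Two obstructions).**

*(a) If $\mathcal X\in\mathfrak M_2$ is not purely atomic, there are spaces $\mathcal Y_n$ of uniformly bounded diameter that concentrate to the one-point space $*$ and satisfy $\limsup_n\mathrm{WGW}(\mathcal X,\mathcal Y_n)<\mathrm{WGW}(\mathcal X,*)$.*

*(b) There are sequences $\mathcal Y_n,\mathcal Z_n$ of diameter at most one with the same limiting pyramid, and a three-point source $\mathcal X$, such that $\mathrm{WGW}(\mathcal X,\mathcal Z_n)=0$ and $\inf_n\mathrm{WGW}(\mathcal X,\mathcal Y_n)>0$.*

*Proof.* See Appendix D.3.

**Remark 7.2 (The barycentric relation).** The relation between conditional laws also matters. Let $\nu_n$ be uniform on an orthonormal basis of $\mathbb R^n$. The mean of any law $\rho\le\nu_n/b$ has squared norm at most $1/(nb)$. Hence the barycentric costs of [14] from finite sources to $\nu_n$ converge to the costs to $\delta_0$. The sequence does not concentrate to a point, since the indicator of half of the basis is an observable.

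## 8 Conclusion

For limits in $\mathfrak M_2$, weak GW with the Wasserstein relation and finite sources induces Gromov's concentration topology, strengthened by square integrability of observables. The refinements that it asymptotically ignores are thus those that disappear by concentration of measure. Maximal quotients recover the remaining geometry, and zero weak cost describes which geometries can arise from Euclidean data.

Several questions remain. Proposition 7.1(b) shows that limiting profiles separate some sequences that pyramids identify. We do not know whether, under a diameter bound, the limiting profile always determines the limiting pyramid. The exponent in Theorem 5.2 is not claimed to be optimal, and we have not addressed the complexity of computing $\mathcal Y[k]$.

## Appendix A Transport estimates and quotients

### A.1 Proof of Lemma 2.2

Let $\sigma(A)\ge1/2$ and $f=d(\cdot,A)$. Choose $g\in\mathrm{Lip}(Y)$ with $\|f-g\|_{L^2(\gamma)}\le\varepsilon$. The set $B(o,r_0)\times A$ has mass at least $3/8$, so it contains a point where $|f-g|\le2\varepsilon$. Since $f$ vanishes there, $|g|\le u$ on $Y$.

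If $\alpha=h\sigma\le\sigma$ has mass at most $\eta$, then $h(z)\gamma\le\gamma$, and its first marginal is admissible in (6). Minkowski's inequality in $L^2(h\gamma)$ gives $\|f\|_{L^2(\alpha)}\le\varepsilon+\omega(\eta)$. ∎

### A.2 Proof of Lemma 2.3

*(a)* Let $\varphi,\psi$ be bounded continuous functions with $\psi(y)-\varphi(x)\le d(x,y)^2$. Define the bounded upper semicontinuous function
$$
v(z):=\inf_x\{\varphi(x)+2d(x,z)^2\}.
$$
The definition and the inequality $d(x,y)^2\le2d(x,z)^2+2d(z,y)^2$ give
$$
v(z)-\varphi(x)\le2d(x,z)^2,\qquad\psi(y)-v(z)\le2d(y,z)^2 .
$$
Let $m$ be a $\nu$-median of $v$, and set $A=\{v\ge m\}$ and $A'=\{v\le m\}$. Then $m-\varphi\le2d(\cdot,A)^2$ and $\psi-m\le2d(\cdot,A')^2$. The masses of $\alpha$ and $\beta$ agree, so
$$
\int\psi\,d\beta-\int\varphi\,d\alpha\le2\int d(\cdot,A')^2\,d\beta+2\int d(\cdot,A)^2\,d\alpha\le4K\,T_{\mathcal Y}(\eta).
$$
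Kantorovich duality proves the claim.

*(b)* The measures on the closed set $\{d\le t\}$ with marginals at most $\alpha$ and $\beta$ form a weakly compact set. Choose one of maximal mass, and let $\alpha',\beta'$ be the remainders.

Suppose that they are nonzero and that their supports are at distance less than $t$. Then there are balls $U,V$ with $\alpha'(U)\beta'(V)>0$ and $d\le t$ on $U\times V$. Adding a small multiple of $\alpha'|_U\otimes\beta'|_V$ contradicts maximality. ∎

### A.3 Proof of Proposition 3.2

*(a)* The $a$-decompositions form a closed convex set containing $(\nu,\dots,\nu)$. The bounds $\nu_i\le\nu/a_i$ give tightness and uniform integrability of second moments, so this set is compact for $W$. Its line segments are $W$-continuous, and $Q_a(\mathcal Y)$ is its continuous image.

*(b)* Product couplings give $W^2(\nu_i,\nu_j)\le\iint d^2\,d\nu_i\,d\nu_j$. Summing with weights $a_ia_j$ proves the first inequality.

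For the second, assume $k\min_ia_i>1$, since it is trivial otherwise. Given an $a$-decomposition, take $\lfloor ka_i\rfloor$ copies of each $\nu_i$. Fill any remaining places, up to $k$, with the normalized remainder of $\nu$. This is a decomposition with equal weights. The claim follows from
$$
\frac{\lfloor ka_i\rfloor}k\ge a_i\Big(1-\frac1{k\min_ja_j}\Big).
$$

*(c)* Choose measures $k^{-1}\sum_i\delta_{y_i}$ whose $W$-distances $w_k$ from $\nu$ tend to zero. Disintegrating an optimal plan gives a decomposition with $k^{-1}\sum_iW^2(\nu_i,\delta_{y_i})=w_k^2$. Its size is at least $\|\mathcal Y\|-4w_k$ by Minkowski's inequality. Thus $E_k(\mathcal Y)\to\|\mathcal Y\|$.

Let $\Lambda_k$ be the measure on $\mathcal P_2(Y)$ that defines $\mathcal Y[k]$. Each $\Lambda_k$ has mean $\nu$, so the sequence is relatively compact in $\mathcal P_2(\mathcal P_2(Y))$ by (E2). Any limit point $\Lambda$ has mean $\nu$ and size $\|\mathcal Y\|$. The continuous nonnegative function
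$$
(\rho,\rho')\longmapsto\iint d^2\,d\rho\,d\rho'-W^2(\rho,\rho')
$$
therefore has zero integral under $\Lambda\otimes\Lambda$. It vanishes on $(\operatorname{supp}\Lambda)^2$, including the diagonal, so every $\rho\in\operatorname{supp}\Lambda$ is a Dirac mass.

Hence $\Lambda$ is the image of $\nu$ under the isometry $y\mapsto\delta_y$. The whole sequence converges to this measure, and $\mathrm{GW}\le2W$ completes the proof. ∎

### A.4 Proof of Lemma 3.4

The bound $\nu(B_i)\sigma_i\le\sigma$ is immediate, and (8) is trivial for $i=j$. For $i\ne j$, let $\rho_i,\rho_j$ be independent, with the laws of $\rho$ conditioned on $\xi\in B_i$ and on $\xi\in B_j$. Conditioning the two copies increases the distortion by a factor of at most $1/b$. Thus
$$
\|W(\rho_i,\rho_j)-d(y_i,y_j)\|_{L^2}\le q_i+q_j+\delta/b.
$$
Apply the same estimate to $\rho_i$ and an independent copy $\rho_i'$. Convexity of $W^2$ gives
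$$
\|W(\rho_i,\sigma_i)\|_{L^2}\le\|W(\rho_i,\rho_i')\|_{L^2}\le2q_i+\delta/b.
$$
The triangle inequality now gives (8).

On $B_i\times B_j$ we have $|d(y,y')-d(y_i,y_j)|\le d(y,y_i)+d(y',y_j)$. Together with (8), this proves the second inequality in (9). The first follows by using the coupling $\sum_i\nu|_{B_i}\otimes\sigma_i$ in (2). ∎

## Appendix B Stability, descent, and lifting

### B.1 Proof of Proposition 4.1

*Reduction.* Choose $\gamma_n\in\Pi(\nu,\nu_n)$ and $\varepsilon_n\to0$ as in the definition of $d_{\rm conc}$, and set $K=1/\min_ia_i$. An $a$-decomposition of either marginal has densities $h_i\le K$ with $\sum_ia_ih_i=1$. The other marginals of the measures $h_i\gamma_n$ form an $a$-decomposition of the other space.

It therefore suffices to consider probability measures $\lambda,\lambda'\le K\gamma_n$, with first marginals $\rho,\rho'$ and second marginals $\zeta,\zeta'$. We show that $|W(\rho,\rho')-W(\zeta,\zeta')|\to0$ uniformly in $\lambda,\lambda'$.

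Fix $r,\tau>0$. Partition $Y$ into a set $B_0$ of mass at most $\tau$ and nonempty Borel sets $B_1,\dots,B_N$ of diameter at most $r$. Take $n$ so large that $2\varepsilon_n<r$ and $N^2\varepsilon_n\le\tau$.

*Upper bound.* By gluing, choose $(y,z)\sim\lambda$ and $(y',z')\sim\lambda'$ with $(y,y')$ optimal for $W(\rho,\rho')$. For $i,j\ge1$, restrict the laws of $z$ and $z'$ to the event $\{y\in B_i,\ y'\in B_j\}$. Apply Lemma 2.3(b) to these two measures with
$$
t_{ij}=\operatorname{dist}(B_i,B_j)+3r.
$$

We claim that the remainders have mass at most $K\varepsilon_n$. Otherwise let $S,S'$ be their supports. The sets $B_i\times S$ and $B_j\times S'$ both have $\gamma_n$-mass greater than $\varepsilon_n$. Each therefore contains a point where $d(\cdot,S)$ is within $\varepsilon_n$ of its partner. Comparing these two points gives
$$
t_{ij}\le\operatorname{dist}(S,S')\le\operatorname{dist}(B_i,B_j)+2r+2\varepsilon_n<t_{ij},
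$$
a contradiction.

The matched parts have total cost at most $\mathbb E(d(y,y')+3r)^2$. The total unmatched mass is at most $2K\tau+KN^2\varepsilon_n\le3K\tau$, and the unmatched measures are bounded by $K\nu_n$. Lemma 2.3(a) yields
$$
W(\zeta,\zeta')\le W(\rho,\rho')+3r+2\sqrt{K\,T_{\mathcal Y_n}(3K\tau)} .
$$

*Lower bound.* Choose $y_i\in B_i$ and partners $f_i\in\mathrm{Lip}(Y_n)$ of $d(\cdot,y_i)$. Call $(y,z)$ good if $y\notin B_0$ and $|f_i(z)-d(y,y_i)|\le\varepsilon_n$ for all $i$. The bad points have $\gamma_n$-mass at most $2\tau$. For two good points with $y\in B_i$,
$$
d(y,y')\le d(y',y_i)-d(y,y_i)+2r\le d(z,z')+3r.
$$
Now glue $\lambda$ and $\lambda'$ along an optimal plan for $(\zeta,\zeta')$. Keep the pair $(y,y')$ when both points are good. Lemma 2.3(a), applied to the remaining mass of at most $4K\tau$, gives
$$
W(\rho,\rho')\le W(\zeta,\zeta')+3r+2\sqrt{K\,T_{\mathcal Y}(4K\tau)} .
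$$
Let $n\to\infty$ and then $r,\tau\to0$ in the two bounds. ∎

### B.2 Proof of Proposition 4.2

Let $\sigma_i$, $q_i$, and $D_{ij}=W(\sigma_i,\sigma_j)$ be as in Lemma 3.4. Fix $f\in\mathrm{Lip}(Z)$.

*Splitting at medians.* Let $c_i$ be a median of $f$ under $\sigma_i$. Write $\sigma_i=(\sigma_i^++\sigma_i^-)/2$, where the probability measures $\sigma_i^+$ and $\sigma_i^-$ are concentrated on $\{f\ge c_i\}$ and $\{f\le c_i\}$. Put $h_i:=\frac12W(\sigma_i^+,\sigma_i^-)$. For points $z^+,z^-$ in these two sets,
$$
d(z^+,z^-)^2\ge(f(z^+)-c_i)^2+(f(z^-)-c_i)^2 .
$$
Integration against an optimal plan gives
$$
\operatorname{Var}_{\sigma_i}(f)\le\int(f-c_i)^2\,d\sigma_i\le2h_i^2.\tag{13}
$$

*Energy increment.* Define $R_{ij}\ge0$ by
$$
R_{ij}^2:=\frac14\sum_{s,t\in\{+,-\}}W^2(\sigma_i^s,\sigma_j^t).
$$
Convexity of $W^2$ gives $R_{ij}\ge D_{ij}$. For each sign $t$, the triangle inequality gives
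$$
4h_i^2\le2W^2(\sigma_i^+,\sigma_j^t)+2W^2(\sigma_i^-,\sigma_j^t),
$$
so also $R_{ij}\ge h_i$. Therefore
$$
(h_i-D_{ij})_+^2\le(R_{ij}-D_{ij})^2\le R_{ij}^2-D_{ij}^2 .
$$
The measures $\sigma_i^\pm$ form an $a'$-decomposition of size $\|R\|_a$, so $\|R\|_a\le\|\mathcal Y\|+\kappa$. By (9), $\|D\|_a\ge\|\mathcal Y\|-e$. It follows that
$$
\sum_{i,j}a_ia_j(h_i-D_{ij})_+^2\le2\|R\|_a\big(\|R\|_a-\|D\|_a\big)\le2(\|\mathcal Y\|+\kappa)(\kappa+e).
$$

*Localization.* Let $h=h_i$ on $B_i$. Another application of (9) gives
$$
\big\|(h(y)-d(y,y'))_+\big\|_{L^2(\nu\otimes\nu)}\le H:=e+\sqrt{2(\kappa+e)(\|\mathcal Y\|+\kappa)} .
$$
Restrict the integral in $y'$ to $B(y,r_\theta(y))$, which has mass at least $\theta$. Then $\sqrt\theta\,\|(h-r_\theta)_+\|_{L^2(\nu)}\le H$, and hence
$$
\|h\|_{L^2(\nu)}\le\|r_\theta\|_{L^2(\nu)}+H/\sqrt\theta.\tag{14}
$$

*Construction of the partner.* Set $m_i=\int f\,d\sigma_i$ and $e_i=3q_i+3\delta/(2b)$. By (8),
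$$
|m_i-m_j|\le D_{ij}\le d(y_i,y_j)+e_i+e_j .
$$
The observable $g(y):=\min_j\{m_j+e_j+d(y,y_j)\}$ thus satisfies $|g(y_i)-m_i|\le e_i$. In particular, $|g-m_i|\le e_i+d(\cdot,y_i)$ on $B_i$.

Under $\gamma$, the law of $z$ given $y\in B_i$ is $\sigma_i$. By (13),
$$
\|f-g\|_{L^2(\gamma)}\le\sqrt2\,\|h\|_{L^2(\nu)}+4q+\frac{3\delta}{2b}=\sqrt2\,\|h\|_{L^2(\nu)}+\frac e2 .
$$
Inequality (10) follows from (14), since $e\le H/\sqrt\theta$ and $\sqrt2+\frac12<2$. ∎

### B.3 Proof of Proposition 4.3

Write $d_{ij}=d(y_i,y_j)$, $\varepsilon'=\varepsilon/\sqrt{b\eta}$, and $s=10r+2\varepsilon'$.

*Separating two points.* We first construct $f_{ij}\in\mathrm{Lip}(Z)$ and $g_{ij}\in\mathrm{Lip}(Y)$ with
$$
\|f_{ij}-g_{ij}\|_{L^2(\gamma)}\le\varepsilon,\qquad g_{ij}(y_i)=0,\qquad g_{ij}(y_j)\ge d_{ij}-s.\tag{15}
$$
If $t:=d_{ij}-8r\le0$, take both functions equal to zero.

Otherwise apply Lemma 3.4 to the balls $B_l=B(y_l,r)$. It gives $\sigma_i,\sigma_j\le\sigma/b$ and
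$$
W(\sigma_i,\sigma_j)\ge d_{ij}-6r-3\delta/b\ge t+r .
$$
Apply Lemma 2.3(b) to $\sigma_i,\sigma_j$ at distance $t$. If the remainders had mass at most $\eta$, part (a) would give
$$
W^2(\sigma_i,\sigma_j)\le t^2+4T_{\mathcal Z}(\eta)/b\le t^2+r^2<(t+r)^2,
$$
which is impossible. Their supports $S,S'$ therefore satisfy
$$
\operatorname{dist}(S,S')\ge t,\qquad\gamma(B_i\times S)\ge b\eta,\qquad\gamma(B_j\times S')\ge b\eta.
$$

Let $f=d(\cdot,S)$, and choose $g\in\mathrm{Lip}(Y)$ with $\|f-g\|_{L^2(\gamma)}\le\varepsilon$. Each of the two product sets contains a point where $|f-g|\le\varepsilon'$. Thus $g(y_i)\le r+\varepsilon'$ and $g(y_j)\ge t-r-\varepsilon'$. Subtracting $g(y_i)$ from both functions gives (15).

*Lattice interpolation.* Given an arbitrary $g\in\mathrm{Lip}(Y)$, define the observables
$$
F:=\min_i\big\{g(y_i)+\max_jf_{ij}\big\},\qquad G:=\min_i\big\{g(y_i)+\max_jg_{ij}\big\}.
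$$
Since $|F-G|\le\max_{i,j}|f_{ij}-g_{ij}|$, we have $\|F-G\|_{L^2(\gamma)}\le N\varepsilon$.

Choosing $i=l$ in the minimum gives $G(y_l)\le g(y_l)$. Choosing $j=l$ in each maximum gives
$$
G(y_l)\ge\min_i\{g(y_i)+d_{il}-s\}=g(y_l)-s.
$$
Consequently $|G-g|\le s+2\min_ld(\cdot,y_l)$, and $\|F-g\|_{L^2(\gamma)}\le N\varepsilon+s+2q$. This is (11). ∎

## Appendix C The characterization and its variants

### C.1 Proof of Theorem 5.1

*(i) implies (ii).* Combine Proposition 4.1 with (7).

*(ii) implies (iii).* We use only sources with equal masses, and we allow any maximizers. Fix $k$, and use the norm $\|\cdot\|_a$ with equal weights. Metric matrices are dense among pseudometric matrices, so (7) gives
$$
\operatorname{dist}(P,Q_k(\mathcal Y_n))\to\operatorname{dist}(P,Q_k(\mathcal Y))
$$
for every pseudometric matrix $P$. Thus every element of $Q_k(\mathcal Y)$ is a limit of elements of $Q_k(\mathcal Y_n)$. Also, every limit point of a sequence $D_n\in Q_k(\mathcal Y_n)$ belongs to $Q_k(\mathcal Y)$.

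The sets $Q_k(\mathcal Y_n)$ are uniformly bounded. Otherwise, being connected and containing $0$, infinitely many of them would contain a matrix of norm $\|\mathcal Y\|+1$. A limit point of these matrices would contradict Proposition 3.2(b).

The matrices of $\mathcal Y_n[k]$ are therefore bounded in $n$, and each of their limit points maximizes the norm on $Q_k(\mathcal Y)$. The GW distance between two quotients with the same weights is at most the norm of the difference of their matrices. Hence
$$
\limsup_n\mathrm{GW}(\mathcal Y_n[k],\mathcal Y)\le\sup\mathrm{GW}(\mathcal Y[k],\mathcal Y),
$$
where the supremum runs over all maximizers. The right side tends to zero as $k\to\infty$ by Proposition 3.2(c).

*(iii) implies (iv).* Assume (iii) for one choice of maximizers, and set $\Delta_l=\limsup_n\mathrm{GW}(\mathcal Y_n[l],\mathcal Y)$. For $l>k$, Proposition 3.2(b) gives
$$
(1-k/l)\limsup_nE_k(\mathcal Y_n)\le\limsup_n\|\mathcal Y_n[l]\|\le\|\mathcal Y\|+\Delta_l .
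$$
Letting $l\to\infty$ proves the energy bound.

For a tagged partition of mesh $q$ and minimal mass $b$, inequality (9) gives
$$
\limsup_n\mathrm{WGW}(\mathcal Y,\mathcal Y_n)\le8q+3\Delta_l/b .
$$
Let $l\to\infty$ and then $q\to0$.

*(iv) implies (v).* Choose $\gamma_n\in\Pi(\nu,\nu_n)$ whose representations have distortions $\delta_n\to0$. Fix a tagged partition of mesh $q$, with weights $a$. Proposition 3.2(b), with $k\to\infty$, gives $\limsup_nE_{a'}(\mathcal Y_n)\le\|\mathcal Y\|$. Proposition 4.2 then yields
$$
\limsup_n\mathrm{des}(\gamma_n)\le2\|r_\theta\|_{L^2(\nu)}+\frac2{\sqrt\theta}\Big(8q+4\sqrt{q\|\mathcal Y\|}\Big).
$$
Letting $q\to0$ and then $\theta\to0$ shows that $\mathrm{des}(\gamma_n)\to0$. Lemma 2.2 gives (UI).

Now fix $y_1,\dots,y_N$ and $r>0$, and put $b=\min_i\nu(B(y_i,r))>0$. By (UI), choose $\eta$ with $4\limsup_nT_{\mathcal Y_n}(\eta)<br^2$. Proposition 4.3 applies for all large $n$ and gives
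$$
\limsup_n\mathrm{lift}(\gamma_n)\le2\big\|\min_id(\cdot,y_i)\big\|_{L^2(\nu)}+10r .
$$
The right side can be made arbitrarily small.

*(v) implies (i).* Markov's inequality gives $d_{\rm conc}\le\mathrm{Obs}_2^{2/3}$, and Lemma 2.2 gives (UI).

Finally, $T_{\mathcal Y_n}(\eta)\le\eta\operatorname{diam}(Y_n)^2$, which proves the assertion about bounded diameters. ∎

### C.2 Proof of Theorem 5.2

Implicit constants depend only on $c$ and $m$. Set $\Delta=\mathrm{GW}(\mathcal Y,\mathcal Z[k])+1/k$. Constant partners show that $\mathrm{Obs}_2\le1$, so we may assume that $\Delta$ is small in terms of $c$ and $m$. Put
$$
s=\Delta^{1/(m+1)},\qquad t=s^{1/(m+2)},\qquad r=t^{1/(m+2)} .
$$
Take the representation given by an optimal GW coupling with $\mathcal Z[k]$. Its distortion satisfies $\delta\le\Delta$. Denote its coupling by $\gamma$.

*Descent.* The Voronoi partition of a maximal $s$-separated set has mesh at most $s$ and masses at least $b=c(s/3)^m$. Hence $e\lesssim s$ in Proposition 4.2.

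We have $E_k(\mathcal Z)\le\|\mathcal Y\|+\Delta$ and $2/(kb)\lesssim s$. By Proposition 3.2(b), we may therefore take $\kappa\lesssim s$. The choice $\theta=ct^m$ gives $r_\theta\le t$, and (10) becomes
$$
\mathrm{des}(\gamma)\lesssim t+t^{-m/2}s^{1/2}=2t .
$$

*Lifting.* A maximal $r$-separated set has $N\lesssim r^{-m}$ points and satisfies $q\le r$. Apply Proposition 4.3 with $b=cr^m$ and $\eta=br^2/4$. Its hypotheses hold because $T_{\mathcal Z}(\eta)\le\eta$ and, for small $\Delta$, $3\Delta\le cr^{m+1}$. We obtain
$$
\mathrm{lift}(\gamma)\lesssim r+(r^{-m}+r^{-m-1})\,t\lesssim r .
$$
Since $t\le r$, both errors are $O(r)$, as claimed. ∎

### C.3 Proof of Theorem 5.3

Conditioning on $Y_n\setminus S_n$ changes $\mathcal Y_n$ by at most $\nu_n(S_n)$ in $d_{\rm conc}$. To see this, couple the two measures so that they agree with probability $1-\nu_n(S_n)$, and restrict or extend observables. This proves sufficiency. It also reduces necessity to finding deletions that give finite second moments and (UI). We adapt a standard method for extracting expanding subgraphs [11].

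*Expansion of large sets.* Choose $\gamma_n$ and $0<\varepsilon_n\to0$ as in Definition 2.1, and put
$$
R_n=\varepsilon_n^{-1/4},\qquad\eta_n=\nu\big(d(o,\cdot)>R_n/3\big)+2\varepsilon_n .
$$
Since $\mathcal Y\in\mathfrak M_2$, we have $\eta_nR_n^2\to0$. Take $n$ so large that $\eta_n<1/10$ and $2\varepsilon_n<R_n/3$. We omit the index on $\varepsilon,\eta,R$ and write $A^R=\{d(\cdot,A)<R\}$. We claim that
$$
\nu_n(A)\ge\eta\quad\Longrightarrow\quad\nu_n(A^R)>1-\eta.\tag{16}
$$
Otherwise both $B(o,R/3)\times A$ and $B(o,R/3)\times(Y_n\setminus A^R)$ have $\gamma_n$-mass greater than $\varepsilon$. Each then contains a point where $d(\cdot,A)$ is within $\varepsilon$ of its partner. This gives $R\le2R/3+2\varepsilon$, a contradiction.

*The deleted set.* Let $\mathscr S$ consist of the Borel sets $S$ with $\nu_n(S)\le\eta$ and $\nu_n(S^R)\le2\nu_n(S)$. This family contains the empty set and is closed under increasing countable unions.

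Construct an increasing sequence in $\mathscr S$ whose $j$th term has mass within $1/j$ of the largest possible among supersets of the preceding term. Its union $S$ belongs to $\mathscr S$ and has no superset in $\mathscr S$ of greater mass.

Every Borel set $U\subset Y_n\setminus S$ with $\nu_n(U)\le\eta$ satisfies
$$
\nu_n(U^R\setminus S)\ge2\nu_n(U).\tag{17}
$$
Indeed, if (17) fails, then $\nu_n(U)>0$ and
$$
\nu_n\big((S\cup U)^R\big)\le\nu_n(S^R)+\nu_n(U^R\setminus S)\le2\nu_n(S\cup U)\le4\eta .
$$
By (16), $\nu_n(S\cup U)<\eta$. Thus $S\cup U\in\mathscr S$, contrary to the choice of $S$.

*Tails after deletion.* Let $\nu'=\nu_n(\cdot\mid Y_n\setminus S)\le2\nu_n$. Suppose that $\nu'(A)\ge1/2$, and put $f=d(\cdot,A)$ and $U_j=\{f\ge jR\}\setminus S$. Since $\nu_n(A)>2/5$, (16) gives $\nu_n(U_1)<\eta$. Moreover $U_{j+1}^R\setminus S\subset U_j$, so (17) gives $\nu_n(U_j)\le2^{1-j}\eta$. Therefore
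$$
\int_{\{f\ge R\}}f^2\,d\nu'\le2\eta R^2\sum_{j\ge1}(j+1)^22^{1-j}=44\,\eta R^2 .
$$
Taking $A$ to be a ball shows that $\nu'$ has a finite second moment.

Let $g$ be a partner of $f$. The set $B(o,r_0)\times A$ has mass greater than $2/5-1/8>\varepsilon$, so it contains a point where $|g|\le\varepsilon$. Hence $f(z)\le u(y)$ outside a set of $\gamma_n$-mass at most $\varepsilon$, with $u$ as in (6).

A measure $\alpha\le\nu'$ of mass at most $\tau$ lifts to a measure bounded by $2\gamma_n$. Splitting the integral over $\{f\ge R\}$, the exceptional set, and the rest gives
$$
\int f^2\,d\alpha\le44\,\eta R^2+2\varepsilon R^2+2\,\omega(\tau)^2 .
$$
The first two terms vanish as $n\to\infty$, and the third vanishes as $\tau\to0$. This proves (UI) with $S_n=S$. ∎

### C.4 Proof of Corollary 5.4

On a unit sphere, $D_{\rm MCov}=1-W^2/2$. Thus $\mathrm{WGW}_{\rm MCov}$ is the distance from the source Gram matrix to the image of $Q_a$ under the entrywise map $t\mapsto1-t^2/2$. If $\mathcal Y_n$ concentrates to $\mathcal Y$, Proposition 4.1 gives convergence of these distances.

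For the converse, fix $k$ and use equal weights. All matrices in the image have unit diagonal, so the diagonal contribution to the squared cost does not depend on the target. Any symmetric choice of off-diagonal entries extends to a positive definite Gram matrix if the diagonal is large enough.

The hypothesis therefore gives pointwise convergence of the distance functions to the sets of off-diagonal parts. These sets are compact and uniformly bounded, so they converge in Hausdorff distance. The map $t\mapsto1-t^2/2$ is a homeomorphism of $[0,2]$ onto $[-1,1]$, so $Q_k(\mathcal Y_n)\to Q_k(\mathcal Y)$. Now apply (7) and Theorem 5.1. ∎

## Appendix D The closure theorem and examples

### D.1 Proof of Theorem 6.1

*(a) implies (b).* The class $\mathfrak M(\mathscr C)$ is preserved by conditioning. Apply Theorem 5.3 and then Theorem 5.1(iv).

*(b) implies (c).* Apply (8) to the balls $B(x_i,\varepsilon/12)$, whose minimal mass $b$ is positive. By (b), a representation with $3\delta/b\le\varepsilon/2$ is available.

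*(c) implies (a): reduction to finite spaces.* Approximate the measure of $\mathcal X$ in $W$ by finitely supported measures. Apply (c) to their supports, and approximate the resulting laws by finitely supported ones. This produces finite mm-spaces $\mathcal F_l$ with $\mathrm{GW}(\mathcal F_l,\mathcal X)\to0$. Each is defined by a measure $\sum_{i=1}^pa_i\delta_{\rho_i}$, where the $\rho_i$ are distinct finitely supported laws on some $Z\in\mathscr C$.

An optimal GW coupling $(\xi,\zeta)$ gives the representation $(\xi,\delta_\zeta)$ of $\mathcal X$ in $\mathcal F_l$. By (9), $\mathrm{WGW}(\mathcal X,\mathcal F_l)\to0$. Also $E_k(\mathcal F_l)\le\|\mathcal F_l\|\to\|\mathcal X\|$. Theorem 5.1 shows that $\mathcal F_l$ concentrates to $\mathcal X$. Since $d_{\rm conc}$ is a metric, it suffices to approximate one such space $\mathcal F$.

*Mixtures of products.* Let $\mathcal Z_N$ be defined by the finitely supported measure
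$$
\sigma=\sum_{i=1}^pa_i\rho_i^{\otimes N}\quad\text{on }(Z^N,d_N).
$$
We have $W(\rho_i^{\otimes N},\rho_j^{\otimes N})=W(\rho_i,\rho_j)$. Products of optimal plans give one inequality, and coordinate marginals give the other. Hence $\mathrm{WGW}(\mathcal F,\mathcal Z_N)=0$.

It remains to check the energy bound. Let $(h_l\sigma)_{l\le k}$ be a decomposition with equal weights, so that $\sum_lh_l=k$. Set
$$
t_{li}:=\frac{a_i}k\int h_l\,d\rho_i^{\otimes N}.
$$
When $t_{li}>0$, let $\sigma_{li}$ be the normalization of $h_l\rho_i^{\otimes N}$. Then $\sum_lt_{li}=a_i$, and the density of $\sigma_{li}$ with respect to $\rho_i^{\otimes N}$ is at most $1/t_{li}$.

Let $L$ be the diameter of the union of the supports of the $\rho_i$. Marton's inequality (E3) and Jensen's inequality give
$$
\sum_{l,i}t_{li}\,W^2(\sigma_{li},\rho_i^{\otimes N})\le L^2\sum_{l,i}t_{li}\sqrt{\frac{\log(1/t_{li})}{2N}}\le L^2\sqrt{\frac{\log(kp)}{2N}} .
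$$
The decomposition $(\sigma_{li})$ refines $(h_l\sigma)$, so its size is at least as large, by convexity of $W^2$. Minkowski's inequality now yields
$$
E_k(\mathcal Z_N)\le\|\mathcal F\|+2L\Big(\frac{\log(kp)}{2N}\Big)^{1/4}.
$$
Condition (iv) of Theorem 5.1 holds, so $\mathcal Z_N$ concentrates to $\mathcal F$. ∎

### D.2 Proof of Corollary 6.2

Distances in $\mathcal P_2(\mathbb R^m)$ can be rescaled by dilation. Thus (E4) and (E5) give condition (c) of Theorem 6.1 for the listed spaces.

For (12), take $\rho_0,\dots,\rho_3\in\mathcal P_2(\mathbb R^m)$, and glue the optimal plans from $\rho_0$ to the other three laws. Apply
$$
\sum_{i<j}|v_i-v_j|^2\le3\sum_i|v_i|^2
$$
to the three displacements and integrate. This proves (12) in $\mathcal P_2(\mathbb R^m)$, and Theorem 6.1(c) transfers it to the limit.

In a tripod, points at distance $r$ from the center on different legs are at mutual distance $2r$. In the hyperbolic plane, three points at distance $r$ from a center and at angles $2\pi/3$ are at mutual distance greater than $\sqrt3\,r$. Both configurations violate (12). ∎

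### D.3 Proof of Proposition 7.1

*(a)* Let $X_0$ be the complement of the atoms, so that $\mu(X_0)>0$. Let $\mathcal Y_n$ be the sphere of radius $s/\sqrt2$ in $\mathbb R^n$, with its uniform law $\nu_n$ and the Euclidean distance. These spaces concentrate to a point [16].

Choose a Borel map $\phi_n$ carrying $\mu(\cdot\mid X_0)$ to $\nu_n$. Put $\pi_x=\delta_{\phi_n(x)}$ on $X_0$ and $\pi_x=\nu_n$ elsewhere. Let $H$ be the set of pairs with at least one point in $X_0$. Independent uniform directions are asymptotically orthogonal, so $W(\pi_x,\pi_{x'})\to s\mathbf 1_H$ in $L^2(\mu\otimes\mu)$. The cost in (2) tends to
$$
\|\mathcal X\|^2-2s\iint_Hd(x,x')\,d\mu(x)\,d\mu(x')+s^2(\mu\otimes\mu)(H).
$$
For small $s>0$ this is less than $\|\mathcal X\|^2=\mathrm{WGW}^2(\mathcal X,*)$.

*(b)* Use uniform measures throughout. Let $\mathcal X=\{0,\frac12,1\}\subset\mathbb R$, and let $\mathcal Y_n$ have $n$ points at mutual distance one. Let $\mathcal Z_n$ consist of $n$ copies of $\mathcal X$, with distance one between points in different copies.

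Both spaces admit $1$-Lipschitz measure-preserving maps onto every $n$-sample empirical measure of a space of diameter at most one. Conversely, all their images have diameter at most one. Both pyramids therefore converge to the class of all mm-spaces of diameter at most one.

Assign to $x\in\mathcal X$ the uniform law on its $n$ copies. This gives $\mathrm{WGW}(\mathcal X,\mathcal Z_n)=0$. On $\mathcal Y_n$, however, $W^2$ is the total variation distance. Every $D\in Q_3(\mathcal Y_n)$ therefore lies in the closed set $\{D_{13}^2\le D_{12}^2+D_{23}^2\}$. The distance matrix of $\mathcal X$ lies outside this set, and (7) completes the proof. ∎

## Appendix E Reference theorems used

**(E1) Standard facts.** On a complete separable metric space we use Prokhorov's theorem, gluing, existence of optimal plans, and Kantorovich duality for $d^2$ with bounded continuous potentials. We also use the convexity inequality $W^2(\mathbb E\rho,\mathbb E\rho')\le\mathbb E\,W^2(\rho,\rho')$ for random laws [19, Theorems 4.8 and 5.10]. GW is a metric on isomorphism classes in $\mathfrak M_2$, and optimal GW couplings exist [13, 17]. The observable distance is a metric on isomorphism classes of mm-spaces [16, Chapter 5].

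**(E2) Compactness [2, Section 2].** Let $Y$ be complete and separable. A subset of $\mathcal P_2(\mathcal P_2(Y))$ is relatively compact if and only if the set of its mean measures is relatively compact in $\mathcal P_2(Y)$.

**(E3) Marton's inequality [12].** Let $\rho$ be a law on a finite set $A$, and let $\zeta$ be a law on $A^N$. There is a coupling $(z,z')$ of $\zeta$ and $\rho^{\otimes N}$ with
$$
\frac1N\sum_{s=1}^N\mathbb P(z_s\ne z_s')\le\sqrt{\frac{\mathrm{KL}(\zeta\,\|\,\rho^{\otimes N})}{2N}} .
$$

**(E4) Snowflake universality [1].** For every finite metric space $(X,d)$ and every $\varepsilon>0$, the space $(X,\sqrt d)$ embeds in $(\mathcal P_2(\mathbb R^3),W)$ with bi-Lipschitz distortion at most $1+\varepsilon$.

**(E5) Finite flat spaces [20].** For every $\varepsilon>0$, every finite subset of a space in Corollary 6.2(2) embeds in $(\mathcal P_2(\mathbb R^m),W)$, for some $m$, with bi-Lipschitz distortion at most $1+\varepsilon$.
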